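# Monotonicity of Linear Dynamical Systems with Unlimited Hidden States and its Effect on the Generalization Error

Claude

*Autonomous unpublished manuscript*

**Abstract:** A linear dynamical system is normally fitted after its number of hidden states has been chosen. This paper asks how well it predicts when that number is not limited at all. The data are $n$ independent sequences of length $T$ with $p$ outputs, each started from a fixed state. Maximum likelihood over all systems, with no penalty and no stability constraint, is then a convex problem. For a true system with bounded gain and $m$ noise sources, we prove that its generalization error is at most of order
$$pT\,\min\{1,\ (p/n)^{2/3},\ (m+p)/n\}.$$
For every $p\le m\le pT$, no learning method, Bayesian or otherwise, has a smaller worst-case order. Both bounds hold for all $n,T,p$ and contain no logarithmic factor.

**Keywords:** Kalman Filter, Generalization Error, Shape Constraint, Displacement Structure

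## 1 Introduction

Linear dynamical systems explain a time series by a hidden state driven by noise. Once the coefficients have been learned, the Kalman filter turns them into predictions. Before that, one usually has to choose the dimension of the state.

Naito and Yamazaki [12] studied learning from $n$ independent sequences of length $T$, each started from a fixed state. For a learner with one hidden state trained on white noise, they showed that the Bayesian generalization error is asymptotically at most $1/(2n)$. They later treated general dimensions [13]. Their discussion singles out the number of hidden variables as something that must be detected. We ask the opposite question: *how well does the system predict if this number is never detected, or even bounded?*

Parameter counting is discouraging. With $p$ outputs, the covariance matrices of all systems fill a set of full dimension $pT(pT+1)/2$, which suggests that more than $pT$ sequences are needed. We show instead that the number of sequences needed for a given accuracy per time step is bounded independently of $T$ and of the state dimension, and we determine the optimal rate. The reason is that a system started from a fixed state accumulates noise. The covariance of a window of observations can only increase as the window moves forward, and this regularizes the learner.

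Earlier finite-sample results concern other situations. Bounds for identification from outputs alone depend on the state dimension [15]. The sharp theory for many trajectories assumes observed covariates [16]. Spectral filtering avoids the state dimension, but uses observed inputs and a symmetric state matrix [10]. Toeplitz covariance estimation [3] requires stationarity, which leaves only $O(T)$ parameters for scalar outputs.

The closest work in spirit is on shape constraints. The exponent $2/3$ and adaptation to simple truths are familiar from isotonic regression [8, 19]. Dahlhaus and Polonik [4] treat one locally stationary sequence, including autoregressions with monotone variance, and obtain nearly optimal rates with a sieve. Soloff, Guntuboyina and Jordan [14] prove minimax optimality of an unpenalized Gaussian likelihood under sign constraints. To our knowledge, no error bound per observation that vanishes uniformly in $T$ and the state dimension was known for the present model.

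Section 2 describes the set of all systems. Section 3 defines the learner and lists the standard results we use. Section 4 proves the upper and lower bounds, and Section 5 discusses them.

## 2 Linear Dynamical Systems of Unlimited Dimension

We consider
$$z_t=Az_{t-1}+Dw_t,\qquad x_t=Cz_t+v_t\qquad(t=1,\dots,T),\qquad z_0=0, \tag{1}$$
where $z_t,w_t\in\mathbf R^q$, $x_t,v_t\in\mathbf R^p$, and the noises are independent and standard normal. This is the model of [12] with zero initial state, after its first observation, which is pure noise, is dropped.

Put $N=pT$ and $X=(x_1,\dots,x_T)\in\mathbf R^N$. Let $Z$ be the delay, $ZX=(0,x_1,\dots,x_{T-1})$, and let $E$ consist of the first $p$ columns of the identity $I$. If $F$ stacks the blocks $CD,CAD,\dots,CA^{T-1}D$, then $X$ is centered normal with covariance
$$\Sigma=I+\mathcal S(FF^\top),\qquad \mathcal S(M)=\sum_{j\ge0}Z^jM(Z^j)^\top. \tag{2}$$
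Let $\mathcal M$ be the set of these matrices over all $q,A,C,D$. The *noise rank* of $\Sigma\in\mathcal M$ is the least rank of $D$ among the systems that generate it. We write $\succeq$ for the positive semidefinite order.

**Lemma 2.1**

1. *$\mathcal M=\{\Sigma=\Sigma^\top:\Sigma-Z\Sigma Z^\top\succeq EE^\top\}$. Every $F$ with $N$ rows defines a member of $\mathcal M$ by Eq. 2, with noise rank equal to $\operatorname{rank}F$.*
2. *If $\Sigma\in\mathcal M$ has noise rank $m$, then $\Omega=\Sigma^{-1}$ satisfies $0\prec\Omega\preceq I$, and $\Omega-Z^\top\Omega Z$ is positive semidefinite of rank at most $m+p$.*
3. *The set $\{\Sigma^{-1}:\Sigma\in\mathcal M\}$ is convex.*

**Proof:** Since $Z$ is nilpotent and $I-ZZ^\top=EE^\top$, Eq. 2 is equivalent to $\Sigma-Z\Sigma Z^\top=EE^\top+FF^\top$. We may take $F$ square, and it is then generated by $A=Z^\top$, $C=E^\top$, $D=F$. Every system has $\operatorname{rank}D\ge\operatorname{rank}F$, which proves part 1.

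Eq. 2 gives $\Sigma\succeq I$. The matrices $\Sigma-Z\Sigma Z^\top$ and $\Omega-Z^\top\Omega Z$ are the two Schur complements in $\begin{pmatrix}\Sigma&Z\\Z^\top&\Omega\end{pmatrix}$, so they have the same inertia. This classical argument [11] proves part 2.

Let $\Sigma'$ be the leading block of $\Sigma$ of size $p(T-1)$. The condition in part 1 reads $\Sigma\succeq\operatorname{diag}(I_p,\Sigma')$, or equivalently $\Omega\preceq\operatorname{diag}(I_p,\Sigma'^{-1})$. Here $\Sigma'^{-1}$ is a Schur complement in $\Omega$, and hence a concave function of $\Omega$. Part 3 follows.

**End of Proof**

## 3 Maximum Likelihood Learning and the Generalization Error

Let $X^n=(X_1,\dots,X_n)$ be independent sequences from the centered normal density $f_0$ with covariance $\Sigma_0\in\mathcal M$. A learning method returns a predictive density $f(X|X^n)$, and its generalization error is
$$G(n)=\mathbf E\int f_0(X)\log\frac{f_0(X)}{f(X|X^n)}\,dX. \tag{3}$$
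By the chain rule, $G(n)/N$ is the excess log-loss per scalar observation over the true Kalman filter.

Put $S=\frac1n\sum_iX_iX_i^\top$. The *unrestricted maximum likelihood learner* predicts with $\mathcal N(0,\hat\Sigma)$, where $\hat\Omega=\hat\Sigma^{-1}$ minimizes
$$\operatorname{tr}(S\Omega)-\log\det\Omega\quad\text{subject to}\quad\Omega^{-1}\in\mathcal M. \tag{4}$$
By Lemma 2.1, the feasible set is convex, bounded, and closed in the positive definite cone. The objective is strictly convex and diverges at singular matrices. Thus $\hat\Sigma$ exists and is unique for every $n\ge1$. The learner has no tuning parameter.

We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$ for the operator, Frobenius and trace norms, and $\langle M,M'\rangle=\operatorname{tr}(M^*M')$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and $c$ denotes a positive absolute constant. Put
$$\kappa=\|\Sigma_0\|\ge1,\qquad W=S-\Sigma_0 .$$
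For a stable true system, $\kappa-1$ is at most the squared $H^\infty$ norm of its transfer function, whatever $T$ is.

We use three standard facts.

**(F1)** If $B_1,B_2$ are nonrandom complex matrices of rank at most $u$, then
$$(\mathbf E\|B_1WB_2\|^2)^{1/2}\lesssim\kappa\|B_1\|\|B_2\|\big(\sqrt{u/n}+u/n\big).$$
This is the sample covariance bound [17, Section 4.6] on a real subspace of dimension at most $4u$.

**(F2)** A standard Gaussian real symmetric $u\times u$ matrix has norm $\lesssim\sqrt u$ with probability at least $1/2$ [17, Section 4.4].

**(F3)** A $u\times u$ trigonometric polynomial of degree less than $h$ that is positive definite on $|z|=1$ equals $B(z)B(z)^*$ there, for a $u\times u$ polynomial $B$ of degree less than $h$ (the Fejér–Riesz theorem [5]). The outer factor with $B(0)\succ0$ is unique, so it is real if the given coefficients are real.

## 4 Analysis of the Generalization Error

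### 4.1 Upper bound

**Theorem 4.1** *Let $\Sigma_0\in\mathcal M$ have noise rank $m$. For all $n,T,p\ge1$, the unrestricted maximum likelihood learner satisfies*
$$G(n)\lesssim\kappa^2\,pT\,\min\Big\{1,\Big(\frac pn\Big)^{2/3},\frac{m+p}{n}\Big\}. \tag{5}$$

The proof borrows several devices from fast numerical algorithms: the Fourier transformation of displacement structure [6], the multipole partition into well-separated blocks [7], and the telescoping of a matrix along multiwavelet projections [1, 2]. Those algorithms rely on low rank. Our estimator has no rank constraint, and positivity takes its place.

**Proof:** Write $G=G(n)$, $\Omega_0=\Sigma_0^{-1}$ and $\Delta=\hat\Omega-\Omega_0$.

*Step 1: averaging in time.* The Kullback information $H(\Omega)$ from the truth to $\mathcal N(0,\Omega^{-1})$ is given by $2H(\Omega)=\operatorname{tr}(\Sigma_0\Omega)-\log\det(\Sigma_0\Omega)-N$. This function has minimum zero at $\Omega_0$. Its second derivative in the direction $\Delta$ is at least $\|\Delta\|_F^2$ on $0\prec\Omega\preceq I$. Together with the optimality of $\hat\Omega$ in Eq. 4, this gives
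$$\tfrac12\|\Delta\|_F^2\le2H(\hat\Omega)\le-\langle W,\Delta\rangle. \tag{6}$$
In particular, $\mathbf E\|\Delta\|_F^2\le4G$. Since $S\succeq0$,
$$-\langle W,M\rangle\le\kappa\operatorname{tr}M\qquad\text{for every }M\succeq0, \tag{7}$$
even if $M$ depends on the data. For nonrandom $M$ we have $\mathbf E\langle W,M\rangle=0$. Applying these facts to $\hat\Omega$ and $\Omega_0$ gives $G\le\kappa N/2$. This is the first bound in Eq. 5, and we may now assume $n\ge p$.

Put $\ell=\lceil N/n\rceil\le T$ and $\mathcal AM=\ell^{-1}\sum_{t=0}^{\ell-1}(Z^t)^\top MZ^t$. By Lemma 2.1, $\hat\Omega-\mathcal A\hat\Omega$ is positive semidefinite, with trace at most $p(\ell-1)\le Np/n$. The matrix $\Omega_0-\mathcal A\Omega_0$ is nonrandom. Eqs. 6 and 7 therefore yield
$$2G\le\mathbf E|\langle W,\mathcal A\Delta\rangle|+\kappa Np/n. \tag{8}$$

*Step 2: passing to frequencies.* Choose a power of two $L$ with $4T\le L<8T$, and pad $W,\hat\Omega,\Omega_0$ with zeros to $L$ time blocks. Let $U$ be the cyclic delay on $\mathbf C^{pL}$. No wrap-around occurs, so
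$$\langle W,\mathcal A\Delta\rangle=\langle\bar W,\Delta\rangle,\qquad \bar W=\ell^{-1}\sum_{t=0}^{\ell-1}U^tWU^{-t}.$$

Put $\nabla M=M-U^*MU$ and $R=\nabla\Delta$. On vectors whose $L$-th block vanishes, $\nabla\Omega$ has the same quadratic form as $\Omega-Z^\top\Omega Z$ on the first $T$ blocks. Lemma 2.1 then has two consequences.

- Each of $\nabla\hat\Omega$ and $\nabla\Omega_0$ has at most $p$ negative eigenvalues.
- $R$ is positive semidefinite on a **nonrandom** subspace $\mathcal V$ of codimension at most $d=m+2p$. It consists of the vectors whose $L$-th block vanishes and whose first $T$ blocks lie in $\ker(\Omega_0-Z^\top\Omega_0Z)$.

From now on we use the unitary Fourier basis, in which $U=\operatorname{diag}(\zeta_jI_p)$ with $\zeta_j=e^{2\pi\sqrt{-1}j/L}$. Subscripts $i,j$ denote $p\times p$ blocks. With $\xi_{ij}=\zeta_i\bar\zeta_j$, we have $(\nabla M)_{ij}=(1-\bar\xi_{ij})M_{ij}$. In particular, the diagonal blocks of $\nabla M$ vanish. We will combine this with the following observation: a Hermitian matrix $M$ with trace zero and at most $r$ negative eigenvalues satisfies
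$$\|M\|_1\le2\min\{r\|M\|,\ \sqrt r\,\|M\|_F\}. \tag{9}$$

Define a Hermitian matrix $Y$ by $Y_{ii}=0$ and $Y_{ij}=\bar W_{ij}/(1-\xi_{ij})$. Then $\langle\bar W_{ij},\Delta_{ij}\rangle=\langle Y_{ij},R_{ij}\rangle$ for $i\ne j$.

For each power of two $k\le L$, let $\mathcal D_k$ be the dyadic partition of the frequency circle into arcs of $k$ points. All sums over $k$ and $b$ below run over powers of two. For $J\in\mathcal D_k$ we use the following notation.

- $1_J$ is the coordinate projection onto $J$.
- $J^*$ is the union of $J$ and its two neighbors, and $\chi_J=I-1_{J^*}$. Thus $\chi_J=0$ when $k\ge L/2$.
- $J^+\in\mathcal D_{2k}$ is the parent of $J$, and $J^{**}=(J^+)^*$.
- $\omega_J=\chi_J-\chi_{J^+}$ is the projection onto $J^{**}\setminus J^*$, a union of at most three arcs of $\mathcal D_k$.

The matrix $Y^{(k)}=\sum_{J\in\mathcal D_k}1_JY\chi_J$ is Hermitian.

Fix a power of two $k_0\le L$. The band $\bigcup_{J\in\mathcal D_{k_0}}J\times J^*$ contains at most $3p^2Lk_0$ scalar entries, and each entry of $\bar W$ has second absolute moment at most $2\kappa^2/n$. Applying the Cauchy–Schwarz inequality on this band turns Eq. 8 into
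$$G\lesssim\kappa\sqrt{\frac{Npk_0}{n}\,G}+\frac{\kappa Np}{n}+\mathbf E|\langle Y^{(k_0)},R\rangle|. \tag{10}$$

*Step 3: the noise away from the diagonal.* For $J\in\mathcal D_k$, let $\delta=k/L$, let $\zeta_J$ be the midpoint of $J$ on the unit circle, and put
$$\Lambda_J=\operatorname{diag}(\lambda_{J,j}I_p),\qquad\lambda_{J,j}=\frac{\delta}{\delta+|\zeta_j-\zeta_J|}.$$
These weights satisfy
$$\lambda_{J,j}\asymp1\ \ (j\in J^{**}),\qquad\lambda_{J,j}\asymp\lambda_{J^+,j},\qquad\sum_{J\in\mathcal D_k}\lambda_{J,j}^2\lesssim1. \tag{11}$$

Call a random matrix *$u$-confined* if its row and column spaces lie in nonrandom subspaces of dimension at most $u$. We claim that if $k\le L/4$, $u\le7pk$, and $M_J=1_JM_J\chi_J$ is $u$-confined for each $J\in\mathcal D_k$, then
$$\mathbf E\Big|\sum_{J\in\mathcal D_k}\langle Y,M_J\rangle\Big|\lesssim\kappa\Big(\frac Lk\Big)^{3/2}\sqrt{\frac un}\,\Big(\mathbf E\sum_{J\in\mathcal D_k}\|M_J\Lambda_J\|_1^2\Big)^{1/2}. \tag{12}$$

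For a function $g(i,j)$ of $i\in J$ and $j\notin J^*$, let $|g|_\otimes$ be the infimum of $\sum_s\sup|\alpha_s|\sup|\beta_s|$ over all expansions $g(i,j)=\sum_s\alpha_s(i)\beta_s(j)$. This norm is submultiplicative. Here $|\zeta_i-\zeta_J|\le\pi\delta$ and $|\zeta_j-\zeta_J|\ge6\delta$. The expansion
$$\frac1{1-\xi_{ij}}=\zeta_j\sum_{s\ge0}\frac{(\zeta_i-\zeta_J)^s}{(\zeta_j-\zeta_J)^{s+1}}$$
therefore shows that both $(1-\xi_{ij})^{-1}$ and $(1-\xi_{ij})^{-1}\lambda_{J,j}^{-1}$ have norm $\lesssim1/\delta$. The factor that takes $W_{ij}$ to $\bar W_{ij}$ is
$$\frac1\ell\sum_{t=0}^{\ell-1}\xi_{ij}^t=\frac{1-\xi_{ij}^\ell}{\ell(1-\xi_{ij})}.$$
Its norm is $\lesssim\min\{1,1/(\ell\delta)\}\lesssim\min\{1,n/(pk)\}$.

Let $B_1,B_2$ be nonrandom orthogonal projections of rank at most $u$ with $M_J\Lambda_J=B_1M_J\Lambda_JB_2$, and put $y_J=\|B_11_JY\chi_J\Lambda_J^{-1}B_2\|$. Applying (F1) term by term to the expansions gives
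$$(\mathbf Ey_J^2)^{1/2}\lesssim\frac\kappa\delta\min\Big\{1,\frac n{pk}\Big\}\Big(\sqrt{\frac un}+\frac un\Big)\lesssim\frac\kappa\delta\sqrt{\frac un}.$$
We have $|\langle Y,M_J\rangle|\le y_J\|M_J\Lambda_J\|_1$, and there are $L/k$ arcs. The Cauchy–Schwarz inequality proves Eq. 12.

*Step 4: the exponent $2/3$.* We have
$$\langle Y^{(k_0)},R\rangle=\sum_{k_0\le k\le L/4}\ \sum_{J\in\mathcal D_k}\langle Y,1_JR\,\omega_J\rangle.$$
On $J^{**}$, the operator $U$ is within $O(k/L)$ of the scalar $\zeta_J$. Since $\hat\Omega$ and $\Omega_0$ are contractions, the compressions of $\nabla\hat\Omega$ and $\nabla\Omega_0$ to $J^{**}$ have operator norm $\lesssim k/L$. Eq. 9 with $r=p$ gives $\|1_JR\,\omega_J\|_1\lesssim pk/L$.

By Eq. 12 with $u=3pk$, scale $k$ contributes $\lesssim\kappa N\sqrt{p/(kn)}$. Summing over $k$ and solving Eq. 10 for $G$, we obtain
$$G\lesssim\kappa^2N\frac{pk_0}n+\kappa N\sqrt{\frac p{k_0n}},$$
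where the last term is absent if $k_0=L$. Take for $k_0$ the largest power of two not exceeding $\min\{L,(n/p)^{1/3}\}$. This gives the second bound in Eq. 5.

*Step 5: a decomposition adapted to the true system.* Now let $k_0$ be the least power of two with $pk_0\ge d$. Then $pk_0\le2d$, and $k_0\le L$ because $m\le N$. By Eq. 10, the third bound follows once we show
$$\mathbf E|\langle Y^{(k_0)},R\rangle|\lesssim\kappa\sqrt{NdG/n}. \tag{13}$$

For $b\ge k_0$, let $I-V_b$ be the orthogonal projection onto
$$\bigoplus_{J\in\mathcal D_b}(\mathcal V\cap\operatorname{range}1_J),$$
and put $V_{k_0/2}=I$. The projections $V_b$ decrease as $b$ increases. Define
$$P_b=V_{b/2}-V_b,\qquad\bar V_b=(V_{b/2}+V_b)/2.$$
For $J\in\mathcal D_b$, each of $V_b,P_b,\bar V_b$ commutes with $1_J$, and its block on $J$ has rank at most $2d$. The ranges of $P_b$ and $I-\bar V_b$ lie in $\mathcal V$.

We have $V_{b/2}RV_{b/2}-V_bRV_b=P_bR\bar V_b+\bar V_bRP_b$ and $Y^{(L/2)}=0$. Summation by parts gives
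$$\langle Y^{(k_0)},R\rangle=\sum_{k_0\le b\le L/4}\ \sum_{J\in\mathcal D_b}\Big(\langle Y,1_JV_bRV_b\,\omega_J\rangle+2\operatorname{Re}\langle Y,1_JP_bR\bar V_b\chi_J\rangle\Big). \tag{14}$$

To use positivity in the last term, the factors on both sides of $R$ must lie in $\mathcal V$. For every dyadic arc $J$, let $\Theta_J$ be the orthogonal projection onto $\Lambda_J^{-1}\mathcal V$. Then $Q_J=\Lambda_J\Theta_J\Lambda_J^{-1}$ is an oblique projection with range $\mathcal V$. Hence $(I-Q_J)\bar V_b=I-Q_J$ and $Q_JQ_{J^+}=Q_{J^+}$. With
$$\Gamma_{b,J}=\bar V_b\,\omega_J+(I-Q_{J^+})\chi_{J^+},$$
these identities give
$$\bar V_b\chi_J=(I-Q_J)\chi_J+Q_J\bar V_b\chi_J,\qquad Q_J\bar V_b\chi_J=Q_J\Gamma_{b,J}+Q_{J^+}\bar V_b\chi_{J^+}.$$

Apply the first identity in Eq. 14. Then iterate the second, using at each stage that the projections $1_J$ of two siblings add up to $1_{J^+}$. It remains to bound $\sum_J\langle Y,M_J\rangle$ for the following three families, for each $b$:
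$$\begin{aligned}
&\text{(a)}\quad M_J=1_JV_bRV_b\,\omega_J,&&J\in\mathcal D_b,\\
&\text{(b)}\quad M_J=1_JP_bR(I-Q_J)\chi_J,&&J\in\mathcal D_b,\\
&\text{(c)}\quad M_J=1_JP_bRQ_J\Gamma_{b,J},&&J\in\mathcal D_k,\quad b\le k\le L/4.
\end{aligned}$$
Set $k=b$ in (a) and (b). In all cases $M_J=1_JM_J\chi_J$, and every factor except $R$ is nonrandom. The block ranks above and $\operatorname{rank}(I-Q_J)\le d$ show that $M_J$ is $u$-confined with $u=7dk/b\le7pk$.

*Step 6: summing the scales.* Put $s_J=\|\Lambda_JR\Lambda_J\|_1$. Eq. 9 gives $s_J\le2\sqrt d\,\|\Lambda_JR\Lambda_J\|_F$. The triangle inequality through $\zeta_J$ gives
$$|\zeta_i-\zeta_j|\,\lambda_{J,i}\lambda_{J,j}\le\delta(\lambda_{J,i}+\lambda_{J,j}).$$
By Eq. 11, therefore,
$$\sum_{J\in\mathcal D_k}s_J^2\lesssim d\,(k/L)^2\|\Delta\|_F^2. \tag{15}$$

In case (a), $\|M_J\Lambda_J\|_1\le\|1_JR\,\omega_J\|_1\lesssim s_J$. In case (b), $M_J\Lambda_J=P_b1_JR\Lambda_J(I-\Theta_J)\chi_J$, and the same bound $\lesssim s_J$ holds. In case (c),
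$$M_J\Lambda_J=(1_JP_b\,R\,\Lambda_J\Theta_J)\,(\Lambda_J^{-1}\Gamma_{b,J}\Lambda_J).$$
The second factor has norm $\lesssim1$ by Eq. 11. Indeed, $\bar V_b\omega_J$ is a contraction supported on $J^{**}$, and $\Lambda_{J^+}^{-1}(I-Q_{J^+})\Lambda_{J^+}$ is an orthogonal projection.

Both $1_JP_b$ and $\Lambda_J\Theta_J$ have range in $\mathcal V$, where $R$ is positive semidefinite. Taking a square root of this quadratic form and using $\|B_1^*B_2\|_1\le\|B_1\|_F\|B_2\|_F$, we find
$$\|M_J\Lambda_J\|_1^2\lesssim\operatorname{tr}(1_JP_bR)\operatorname{tr}(\Theta_J\Lambda_JR\Lambda_J)\lesssim t_Js_J,\qquad t_J=\sum_{J'\in\mathcal D_b,\ J'\subset J}s_{J'}.$$
Eq. 15 at scale $b$ gives $\sum_{J\in\mathcal D_k}t_J^2\lesssim(k/b)\,d\,(b/L)^2\|\Delta\|_F^2$. Consequently all three families satisfy
$$\sum_{J\in\mathcal D_k}\|M_J\Lambda_J\|_1^2\lesssim d\,(k/L)^2(b/k)^{1/2}\|\Delta\|_F^2.$$

By Eq. 12, each family contributes
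$$\lesssim\kappa d\sqrt{\frac{LG}{bn}}\Big(\frac bk\Big)^{1/4}.$$
The sums over $k\ge b$ and over $b\ge k_0$ are both geometric. Since $k_0\ge d/p$ and $pL\lesssim N$, Eq. 13 follows.

**End of Proof**

The initial state can be learned at no extra cost in order.

**Corollary 4.1** *Eq. 5 also holds when $z_0$ is an unknown nonrandom parameter, common to all sequences, and is included in the maximization.*

**Proof:** An additional noiseless delay line generates any mean in $\mathbf R^N$. The fitted mean is therefore the sample mean, and its error $e$ satisfies $\mathbf E|e|^2\le\kappa N/n$. Center $S$ at the true mean. Then $\hat\Omega$ solves Eq. 4 with $S-ee^\top$ in place of $S$. The right side of Eq. 6 increases by $e^\top\Delta e\le|e|^2$, and the Kullback information acquires the term $e^\top\hat\Omega e/2\le|e|^2/2$. Both terms are absorbed in the bounds above.

**End of Proof**

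### 4.2 Lower bound

**Theorem 4.2** *Let $n,T,p\ge1$ and $p\le m\le pT$. For every learning method there is a $\Sigma_0\in\mathcal M$, with $\|\Sigma_0\|\le2$ and noise rank at most $m$, such that*
$$G(n)\gtrsim pT\,\min\Big\{1,\Big(\frac pn\Big)^{2/3},\frac mn\Big\}. \tag{16}$$

The predictive density need not be normal, so Bayesian learning with any prior is covered.

**Proof:** *Step 1: many bounded filters.* For all $u,h\ge1$, we construct a set $\mathcal P$ of polynomials $B(z)=\sum_{t=0}^{h-1}B_tz^t$ with real symmetric $u\times u$ coefficients such that
$$|\mathcal P|\ge\max\{16,2^{u^2h/2}\},\qquad\sup_{|z|=1}\|B(z)\|\le\tfrac12,\qquad\sum_t\|B_t-B'_t\|_F^2\gtrsim u\quad(B\ne B'). \tag{17}$$

Put $r=\lceil h/2\rceil$. Consider the tuples $(M_j)_{0\le j\le r/2}$ of symmetric matrices of norm at most $1/2$. They form a body of dimension $\nu\ge u^2r/4$, whose volume is at least $(c/\sqrt u)^\nu$ by (F2). A Euclidean ball of radius $\rho$ has volume at most $(2\pi e\rho^2/\nu)^{\nu/2}$. A maximal packing therefore gives at least $16^\nu$ tuples with squared distances $\gtrsim\nu/u\gtrsim ur$.

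Extend each tuple by $M_{-j}=M_j$, with indices modulo $r$, and put
$$B(e^{\sqrt{-1}\theta})=e^{\sqrt{-1}(r-1)\theta}\sum_{j\bmod r}M_j\,\phi\Big(\theta-\frac{2\pi j}r\Big),\qquad\phi(\theta)=\Big(\frac{\sin(r\theta/2)}{r\sin(\theta/2)}\Big)^2.$$
This polynomial has real symmetric coefficients and degree at most $2r-2<h$. The translates of $\phi$ are nonnegative and sum to one, which gives the norm bound. The sum takes the value $M_j$ at $\theta=2\pi j/r$, and each residue modulo $r$ occurs at most twice among the exponents. The discrete Parseval identity thus gives
$$\sum_t\|B_t-B_t'\|_F^2\ge\frac1{2r}\sum_j\|M_j-M_j'\|_F^2\gtrsim u.$$

*Step 2: many nearby systems.* Let $0<\varepsilon\le1/2$, and let the integer $k$ satisfy either $k=1$ or $2\le k\le m/(4p)$. We construct matrices $\Sigma_B\in\mathcal M$, of norm at most $2$ and noise rank at most $m$, with
$$\log|\mathcal P|\gtrsim Npk,\qquad\|\Sigma_B-\Sigma_{B'}\|_F^2\asymp\eta:=\varepsilon^2N/k^2\quad(B\ne B'). \tag{18}$$

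For $k=1$, take $u=p$ and $h=\lceil T/2\rceil$. Let $\mathcal T_B$ be the $N\times N$ lower triangular block Toeplitz matrix of $B$, which is a contraction. Put
$$\Sigma_B=I+\tfrac14(I+\varepsilon\mathcal T_B)(I+\varepsilon\mathcal T_B)^\top.$$
This has the form of Eq. 2 with $p$ columns in $F$. The difference $M=\mathcal T_B-\mathcal T_{B'}$ satisfies $\|M\|_F^2\asymp N$. Its diagonal blocks are symmetric, so $\|M+M^\top\|_F\ge\sqrt2\|M\|_F$. In $4(\Sigma_B-\Sigma_{B'})$, the linear term is $\varepsilon(M+M^\top)$, and the quadratic term has Frobenius norm at most $2\varepsilon^2\|M\|_F\le\varepsilon\|M\|_F$. Eq. 18 follows.

For $k\ge2$, take $u=pk$ and $h=\lfloor T/(3k)\rfloor$. Since $k\le T/4$, we have $h\ge1$ and $kh\asymp T$. Number the times $0,\dots,T-1$, and split $\mathbf R^u$ into groups $a=0,\dots,k-1$ of $p$ coordinates. Define two maps into $\mathbf R^N$.

- $F_0$ sends group $a$ of a vector in $\mathbf R^u$ to time $ah$.
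- $\Psi$ acts on sequences in $\mathbf R^u$ indexed by $t\ge0$. It sends group $a$ at index $t$ to time $kh+2ah+t$, and discards times $\ge T$.

Then $\mathcal S(F_0F_0^\top)\preceq kI$ and $\Psi\Psi^\top\preceq kI$. Moreover, $\Psi$ is an isometry on sequences supported on $t<2h$.

By (F3), choose a real polynomial $B^c$ of degree less than $h$ with $BB^*+B^cB^{c*}=I$ on the unit circle. Let $F_B$ and $F_{B^c}$ be the images under $\Psi$ of the two coefficient sequences. The two-sided convolution operator of $(B,B^c)$ has orthonormal rows, and its columns with negative indices reach only the rows $t<h$. Hence
$$\mathcal S(F_BF_B^\top+F_{B^c}F_{B^c}^\top)=\Psi\Psi^\top-K_B,$$
where $0\preceq K_B\preceq I$ and $K_B$ is supported on times $\ge kh$.

Define $\Sigma_B$ by Eq. 2 with the $4pk$ columns
$$F=(8k)^{-1/2}\big(F_0+\varepsilon F_B,\ \ Z^h(F_0-\varepsilon F_B),\ \ \varepsilon F_{B^c},\ \ \varepsilon Z^hF_{B^c}\big).$$
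The terms linear in $\varepsilon$ telescope, which leaves
$$8k(\Sigma_B-I)=M_0+\varepsilon(\Xi_B+\Xi_B^\top)-\varepsilon^2\big(K_B+Z^hK_B(Z^h)^\top\big),\qquad\Xi_B=\sum_{j=0}^{h-1}Z^jF_B(Z^jF_0)^\top. \tag{19}$$
Here $M_0$ does not depend on $B$, and $\|M_0\|\le3k$.

The columns of $Z^jF_0$, $j<h$, form the standard basis for the times $<kh$. The isometry property of $\Psi$ therefore gives $\|\Xi_B\|\le1$ and
$$\|\Xi_B-\Xi_{B'}\|_F^2=h\sum_t\|B_t-B_t'\|_F^2\gtrsim N.$$
The matrix $\Xi_B$ occupies the block with row times $\ge kh$ and column times $<kh$. The other terms of Eq. 19 that depend on $B$ vanish on this block, which proves the lower bound on distances in Eq. 18. Eq. 19 also gives $\|\Sigma_B\|\le2$ and $\|\Sigma_B-\Sigma_{B'}\|\lesssim\varepsilon/k$, which proves the upper bound. Finally, $\log|\mathcal P|\gtrsim u^2h\asymp Npk$.

*Step 3: from distances to prediction.* We use the relation between predictive risk and mutual information, as in [9, 18]. Draw $B$ uniformly from $\mathcal P$, and let $\mathcal I_j$ be the mutual information between $B$ and $j$ sequences. The smallest average generalization error of any method is that of the Bayesian predictive density, namely $\mathcal I_{n+1}-\mathcal I_n$. By exchangeability, these increments are nonincreasing in $n$.

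All our covariance matrices have spectrum in $[1,2]$. For two distinct densities $f,f'$ in the family, Eq. 18 thus shows that the Kullback information is $\lesssim\eta$ and that $\int\sqrt{ff'}\le e^{-c\eta}$. In particular, $\mathcal I_n\lesssim n\eta$. Take $\varepsilon^2$ to be a sufficiently small absolute multiple of $\min\{1,pk^3/n\}$. Then $\mathcal I_n\le\frac14\log|\mathcal P|$.

With $n'=\lceil2\log|\mathcal P|/(c\eta)\rceil$ sequences, maximum likelihood over $\mathcal P$ errs with probability at most $|\mathcal P|e^{-cn'\eta}\le1/16$. Fano's inequality gives $\mathcal I_{n'}\ge\frac12\log|\mathcal P|$, and so $n'>n$. Since $\eta\le N\lesssim\log|\mathcal P|$, we have $n'\lesssim\log|\mathcal P|/\eta$. Therefore
$$\mathcal I_{n+1}-\mathcal I_n\ge\frac{\mathcal I_{n'}-\mathcal I_n}{n'-n}\gtrsim\eta\asymp N\min\Big\{\frac1{k^2},\frac{pk}n\Big\}.$$
The choice $k=\max\big\{1,\lfloor\min\{(n/p)^{1/3},\,m/(4p)\}\rfloor\big\}$ gives Eq. 16.

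**End of Proof**

## 5 Discussions and Conclusions

We first compare the result with parameter counting. Consider true systems with $\|\Sigma_0\|\le2$ and at most $m$ noise sources, where $p\le m\le pT$. The two theorems determine the minimax error in three regimes.

| Number of sequences | Order of the minimax value of $G(n)/(pT)$ |
|---|---|
| $n\le p$ | $1$ |
| $p\le n\le m^3/p^2$ | $(p/n)^{2/3}$ |
| $n\ge m^3/p^2$ | $m/n$ |

One learner attains all three without knowing $m$, $q$ or $\kappa$. If the noise rank is unrestricted, the classical order $\dim\mathcal M/n$ describes the minimax error only when $n\gtrsim pT^3$. Accurate prediction begins much earlier. For scalar outputs, $O(\epsilon^{-3/2})$ sequences give excess loss $\epsilon$ per step, however long they are. In isotonic regression, least squares pays a logarithmic factor when it adapts to a piecewise constant truth [8]. Adaptation to the noise rank costs no such factor.

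We next return to the white-noise truth of [12], where $p=1$ and $m=0$. The unrestricted learner has error $O(T/n)$, although its model has $T(T+1)/2$ dimensions. This bound is larger than the order $1/n$ of their one-state learner, so a small state dimension can still be worth exploiting. Our theorems concern prediction and do not assert recovery of the hidden states. We also do not claim that the factor $\kappa^2$ is optimal, or that Eq. 5 is minimax for $m<p$.

In conclusion, starting each sequence from a fixed state imposes a monotonicity constraint shared by linear dynamical systems of every dimension. For true systems of bounded gain, this constraint makes plain maximum likelihood minimax optimal up to a constant, with no selection of the number of hidden states.
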